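# Learn, but Not Too Fast! A Folk Theorem for Players Who Learn Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent that learns a best response to its opponent invites the opponent to train it. We determine how fast two agents can learn if neither is to profit from training the other. The setting is a finite two-player game with known payoffs, observed actions, a common discount factor $\delta$, and a feasible, individually rational region with nonempty interior. Each player must learn an approximate best response to connected deterministic automata of bounded size, and the two learning strategies must form an equilibrium.

For patient players and small tolerance, we find the least learning time against each automaton, to leading order in $1/(1-\delta)$. One subgame perfect equilibrium attains all these times at once. This identifies the limiting equilibrium payoffs for any given learning deadlines.

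Suppose each player can punish without harming himself, as in the Prisoner's Dilemma. Then the least total learning time is attained only at the Nash bargaining solution, and the least common deadline only at the Kalai–Smorodinsky solution.

**Keywords:** multiagent learning, repeated games, automata, strategic teaching, bargaining

## 1 Introduction

Mor, Goldman and Rosenschein [Mor *et al.*, 1996] distinguish three activities in a repeated interaction: playing, learning the opponent's strategy, and training an opponent who is also learning. They study one learner facing a fixed automaton, and show that a class of simple automata is learnable in polynomial time. They leave open the case in which both players learn and each may manipulate the other.

The difficulty is visible in the games of Figure 1. In the Battle of the Sexes, a learner must eventually give in to an automaton that always insists on its favorite outcome. A rational opponent can imitate that automaton. The faster the learner gives in, the more the imitation pays.

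| | C | D |
|---|---|---|
| **C** | 3, 3 | 0, 5 |
| **D** | 5, 0 | 1, 1 |

| | L | R |
|---|---|---|
| **T** | 2, 1 | 0, 0 |
| **B** | 0, 0 | 1, 2 |

Figure 1: The Prisoner's Dilemma and the Battle of the Sexes

We therefore ask for two things together. Each strategy must learn to respond almost optimally to automata. The pair must also be an equilibrium of the discounted game, so that no training scheme pays, however sophisticated. We assume known payoffs, observed actions, a common discount factor $\delta$, and a full-dimensional individually rational region. Automata are deterministic and connected.

The time this takes has an exact answer. Suppose the equilibrium pays player $i$ the amount $w_i$. Suppose an automaton earns him $\alpha$ once the learner gives in, and $d$ while she resists as hard as she can. As $\delta\to1$, and then the tolerance tends to zero, the least time in which she can learn this automaton is

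$$\frac{1}{1-\delta}\left(\ln^+\frac{\alpha-d}{w_i-d}+o(1)\right),\qquad \ln^+x=\ln\max(x,1). \tag{1}$$

The lower bound holds for every Nash equilibrium. For every $w$ in the interior of the individually rational region, one subgame perfect equilibrium meets it for both players and all automata of a given size. It does so even if the opponent turns into an automaton in the middle of the game.

Polynomial time learning survives in this model. Any deterministic learner with polynomial regret, from every initial state, can be placed inside a subgame perfect equilibrium. The horizon $1/(1-\delta)$ need only be polynomially large, and the learning time is then proportional to it.

Formula (1) also selects among the payoffs of the folk theorem, because shorter deadlines leave fewer payoffs. If punishing is harmless to the punisher, a shrinking common deadline leaves only the Kalai–Smorodinsky point, and then nothing. In the Prisoner's Dilemma of Figure 1 the critical deadline is $\ln(5/3)/(1-\delta)$, and the only limiting payoff that meets it is mutual cooperation.

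### 1.1 Related Work

Gilboa and Samet [Gilboa and Samet, 1989] showed that one strategy can learn to respond optimally to all connected automata, and that this benefits the automaton's owner. The time needed for such learning was studied in [Fortnow and Whang, 1994; Mor *et al.*, 1996]. Homing sequences were used for learning in [Rivest and Schapire, 1993].

Schipper [Schipper, 2022] showed that uncoupled rules that learn Nash equilibrium in all games give players an incentive to teach. Related conclusions for no-regret learners appear in [Brown *et al.*, 2023]. These results concern long-run average payoffs, where a finite delay costs the teacher nothing. We determine how much delay removes the incentive under discounting.

On the positive side, Brafman and Tennenholtz [Brafman and Tennenholtz, 2004] require learning algorithms to be in equilibrium, but the object learned is the payoff matrix. Powers and Shoham [Powers and Shoham, 2005] combine learning a class of opponents with safety and good self-play. DiGiovanni and Tewari [DiGiovanni and Tewari, 2022] combine low regret against certain opponents with a form of non-exploitability. We require subgame perfection together with learning even those automata that exploit the learner. We know of no earlier determination of the time this requires.

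Bargaining solutions have been derived from reputation [Abreu and Gul, 2000; Abreu and Pearce, 2007] and from particular learning dynamics [Jindani, 2022]. Here they come from deadlines, with no prior over types and no contracts.

Our lower bound uses the imitation argument of [Fudenberg and Levine, 1989]. Our construction uses promised continuation payoffs [Abreu *et al.*, 1990] and a handshake in the spirit of [Robson, 1990]. A claim that grows to compensate for delay appears in [Wolitzky, 2012].

### 1.2 Outline of this paper

Section 2 defines the model. Section 3 designs the automata that are best for training, including in games where punishment is costly.

Section 4 contains the main results. It proves both directions of (1), and derives the folk theorem and the bargaining solutions.

## 2 Preliminaries

Throughout, $\{i,j\}=\{1,2\}$. Player $i$ (he) is the potential trainer and player $j$ (she) is the learner. Each player takes both roles.

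**Def. 1 [Games]** *Each player has a finite set of at least two actions and a payoff function $u_i$, scaled to $[0,1]$. We write:*

- *$F$ for the convex hull of the payoff vectors;*
- *$v_i$ for the minmax value of $i$ when $j$ may mix, and $v_i^p\ge v_i$ for this value when she may not;*
- *$m_i=\max\{p_i: p\in F,\ p_j\ge v_j\}$ for the ideal payoff of $i$, and $p^i$ for a maximizer.*

We assume throughout that
$$U=\{w\in\operatorname{int}F: w_1>v_1,\ w_2>v_2\}$$
is nonempty. Distances between payoff vectors are in the maximum norm.

**Def. 2 [Equilibrium]** *Let $u^t$ be the payoff vector in round $t=0,1,\dots$, and put $\gamma=1-\delta$. The continuation payoff at round $t$ is*
$$\Pi^t=\gamma\sum_{s\ge t}\delta^{s-t}u^s.$$
*Player $i$ maximizes the expectation of $\Pi_i^0$. Nash and subgame perfect equilibria are taken with respect to all behavior strategies.*

We use the following form of the folk theorem [Fudenberg and Maskin, 1986; 1991]. Every $w\in U$ is a subgame perfect equilibrium payoff for all $\delta$ close enough to 1, without public randomization.

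**Def. 3 [Automata]** *An automaton $M$ for $i$ has finitely many states. Each state prescribes an action, and the next state is determined by $j$'s action. All automata are* connected*: every state can be reached from every other.*

*Let $P(M)$ be the convex hull of the average payoff vectors of the simple cycles of $M$. Define*
$$\beta(M)=\max_{p\in P(M)}p_j,\qquad \alpha(M)=\min_{p\in P(M),\ p_j=\beta(M)}p_i,\qquad d(M)=\min_{p\in P(M)}p_i .$$

Thus $\beta(M)$ is the learner's best long-run payoff, and $\alpha(M)$ is the least she must concede to obtain it. In every state she could minimize $i$'s payoff, or maximize her own. Hence
$$d(M)\le v_i,\qquad \beta(M)\ge v_j^p,\qquad \alpha(M)\le m_i. \tag{2}$$

**Fact 1** *Let $M$ have at most $Q$ states. Let $f$ be affine, with $f\ge0$ on $P(M)$ and $f\ge-c$ on $[0,1]^2$, where $c\ge0$. Along any play of $M$ from any state, all partial sums of $\sum_t f(u^t)$ and of $\sum_t\delta^tf(u^t)$ are at least $-cQ$.*

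**Proof.** A finite walk decomposes into simple cycles and fewer than $Q$ further steps. This gives the first bound. By summation by parts, a discounted partial sum is a convex combination of undiscounted ones. □

**Def. 4 [Learning]** *On a play against $M$, the* $\epsilon$-learning time *is the least $T$ such that $\Pi_j^t\ge\beta(M)-\epsilon$ for all $t\ge T$. It is infinite if there is no such $T$.*

*A strategy $\sigma_j$* $\epsilon$-learns $M$ within $T$ rounds *if the following holds for every history $h$ consistent with $\sigma_j$. Whenever $i$ follows $M$ after $h$, starting in any state, almost surely $\Pi_j^t\ge\beta(M)-\epsilon$ for all $t\ge|h|+T$.*

Our lower bound concerns the expected learning time from the start of the game. Our upper bound gives the stronger guarantee in the second half of Def. 4.

We also need two measures of difficulty for a learner who ignores incentives.

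**Def. 5** *Let $\mathcal C$ be a class of automata for $i$.*

1. *A word of actions of $j$ is* homing *for $\mathcal C$ if any two automata of $\mathcal C$, started in any states, that respond identically to it also respond identically to every continuation.*
2. *A pure strategy of $j$ has* regret $R$ *against $\mathcal C$ if it earns at least $s\beta(M)-R$ in the first $s$ rounds, for every $s$, every $M\in\mathcal C$ and every initial state.*

**Fact 2** *A class $\mathcal C$ of automata with at most $Q$ states has a homing word of length at most $2Q^2|\mathcal C|$.*

**Proof.** Start with the empty word. Suppose two automaton–state pairs have responded identically so far, but can still be distinguished. Append a word of length at most $2Q$ that distinguishes them [Moore, 1956]. Each such step increases the number of distinct responses, which cannot exceed $Q|\mathcal C|$. □

## 3 Design of a Training Automaton

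Suppose the learner resists for $\tau/\gamma$ rounds and then gives in. For $\delta$ near 1, the rounds after she gives in carry weight about $e^{-\tau}$. This suggests the following quantity.

**Def. 6 [Training value]** *For $\tau\ge0$,*
$$V_i(\tau)=\max\Big\{v_i,\ \sup_M\big[(1-e^{-\tau})\,d(M)+e^{-\tau}\alpha(M)\big]\Big\}.$$

When punishment is costly, a larger demand may require a threat that lowers $d(M)$. To express this trade-off, let $a$ and $b$ range over the pure actions of $i$ and $j$. For $\beta\ge v_j^p$ put
$$D_i(\beta)=\inf_{\lambda\ge0}\ \max_a\ \min_b\ \big[u_i(a,b)+\lambda(\beta-u_j(a,b))\big].$$
This function is nondecreasing and takes values in $[0,v_i]$.

**Theorem 1** *If some action pair gives $j$ more than $v_j^p$, then*
$$V_i(\tau)=\max\Big\{v_i,\ \sup_{p\in F,\ p_j>v_j^p}\big[(1-e^{-\tau})D_i(p_j)+e^{-\tau}p_i\big]\Big\}.$$

**Proof.** Fix $M$ and $\lambda\ge0$. Let $j$ minimize $u_i+\lambda(\beta(M)-u_j)$ in each state. The play enters a simple cycle, on which her average is at most $\beta(M)$. So $i$'s average on it is at most the max–min in the definition of $D_i(\beta(M))$. Hence $d(M)\le D_i(\beta(M))$.

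The payoff pair $(\alpha(M),\beta(M))$ lies in $F$. If $\beta(M)=v_j^p$, approximate this pair by points of $F$ with larger $j$-coordinate and use monotonicity of $D_i$. This proves "$\le$".

For the converse, fix $p\in F$ with $p_j>v_j^p$. We may assume $p_i\ge D_i(p_j)$, since otherwise its term is at most $v_i$. Choose $\beta\in(v_j^p,p_j)$. Choose also a finite sequence of action pairs whose average $\tilde p$ is close to $p$ and has $\tilde p_j>\beta$.

We build a threat by the method of [Blackwell, 1956]. Put
$$y(a,b)=\big(D_i(\beta)-u_i(a,b),\ u_j(a,b)-\beta\big).$$
For every $\mu\in\mathbb R_+^2$ some $a$ satisfies $\mu\cdot y(a,b)\le0$ for all $b$. If $\mu_1>0$, take $\lambda=\mu_2/\mu_1$ in the definition of $D_i$. If $\mu_1=0$, use $\beta>v_j^p$.

Let $Y$ be the sum of the vectors $y$ so far, and let $i$ play such an action for $\mu=Y^+$, the positive part of $Y$. Then
$$\|(Y+y)^+\|_2^2\le\|Y^++y\|_2^2\le\|Y^+\|_2^2+2.$$
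After $k$ rounds, $i$'s average is at least $D_i(\beta)-\sqrt{2/k}$ and $j$'s is at most $\beta+\sqrt{2/k}$.

The automaton $M$ has two parts:

- a consensus cycle that plays the chosen sequence;
- a tree that carries out the threat for $k$ rounds. Any departure from the cycle leads to its root, and it returns to the first state of the cycle.

This automaton is connected. Every simple cycle other than the consensus cycle consists of $k$ rounds in the tree and a bounded number of other rounds. For large $k$ it follows that $\beta(M)=\tilde p_j$, $\alpha(M)=\tilde p_i$, and
$$d(M)\ge\min\{\tilde p_i,D_i(\beta)\}-o(1).$$

It remains to let $\beta\uparrow p_j$ and $\tilde p\to p$. The max–min defining $D_i(\beta)$ is at least $\lambda(\beta-v_j^p)$, so only $\lambda\le1/(\beta-v_j^p)$ matters. Therefore
$$D_i(\beta)\ge D_i(p_j)-\frac{p_j-\beta}{\beta-v_j^p},$$
and the right side tends to $D_i(p_j)$. □

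## 4 Trainable and Untrainable Learners

### 4.1 A Fast Learner Can Be Trained

**Theorem 2** *For every automaton $M$ with $Q$ states there is $\lambda\ge0$ with the following property, for all $\delta$ and $\epsilon$. Let $\sigma$ be a Nash equilibrium with payoff $w$. Let $\overline T$ be the expected $\epsilon$-learning time of $\sigma_j$ against $M$, started in any given state. Then*
$$w_i\ \ge\ d(M)+\delta^{\overline T}\big(\alpha(M)-d(M)\big)-\lambda\epsilon-(2+\lambda)Q\gamma .$$

**Proof.** We omit the argument $M$. Since $P(M)$ has finitely many vertices, there is $\lambda\ge0$ for which
$$f(p)=p_i-\alpha+\lambda(\beta-p_j)$$
is nonnegative on $P(M)$. On $[0,1]^2$ it is at least $-(1+\lambda)$.

Let $i$ deviate to $M$, and consider a play with learning time $T$. By Fact 1, applied to $p_i-d$, the first $T$ rounds contribute at least $(1-\delta^T)d-Q\gamma$ to his payoff. If $T$ is finite, Fact 1 applied to $f$ from round $T$ gives
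$$\Pi_i^T\ge\alpha-\lambda(\beta-\Pi_j^T)-(1+\lambda)Q\gamma\ge\alpha-\lambda\epsilon-(1+\lambda)Q\gamma .$$
With the convention $\delta^\infty=0$, every play thus satisfies
$$\Pi_i^0\ge d+\delta^T(\alpha-d)-\lambda\epsilon-(2+\lambda)Q\gamma.$$
The expectation of the left side is at most $w_i$. Jensen's inequality gives $E[\delta^T]\ge\delta^{\overline T}$. □

Since $\ln(1/\delta)/\gamma\to1$, this is the lower bound in (1).

### 4.2 Learners in Subgame Perfect Equilibrium

Matching the bound requires more than a delay. The learner's resistance and her experiments must be credible. The opponent must also gain nothing by abandoning a training campaign, restarting it, or changing automata halfway.

**Theorem 3** *For every $w\in U$ and $\epsilon\in(0,1)$ there is a constant $C$, depending only on the game, $w$ and $\epsilon$, with the following property. For $i=1,2$ let $\mathcal C_i$ be a class of automata for $i$ with at most $Q$ states. Let $1/(1-\delta)\ge C(Q+R)$.*

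*(a) Suppose both classes have homing words of length at most $R$. Then there is a subgame perfect equilibrium with payoff $w$ in which each $j$ $\epsilon$-learns every $M\in\mathcal C_i$ within*
$$\frac1{1-\delta}\left(\ln^+\frac{\alpha(M)-d(M)}{w_i-d(M)}+\epsilon\right)\text{ rounds.}$$

*(b) Suppose instead that each $j$ has a pure strategy with regret $R$ against $\mathcal C_i$. Then the same holds with $m_i$ and $v_i$ in place of $\alpha(M)$ and $d(M)$.*

By Fact 2, a polynomial horizon suffices in (a) for any class of polynomial size, such as the simple automata of [Mor *et al.*, 1996].

**Proof.** We first equip the learner to yield and to resist. We then define the strategies, show that their promises can be kept, verify the incentives, and bound the learning time.

Let $g=\min_i(w_i-v_i)$. Fix a *minmax action* for $j$, possibly mixed, against which no action of $i$ earns more than $v_i$. The *credit* of $i$ in a round is the expected payoff of the action he takes against the possibly mixed action prescribed for $j$.

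In case (a) put $\alpha_M=\alpha(M)$ and $d_M=d(M)$. In case (b) put $\alpha_M=m_i$ and $d_M=v_i$. Let $H=2Q+\lceil R/g\rceil$.

**Lemma 3.1** *Player $j$ has a word $\omega$ of length at most $H$ and, for each response to it, a number $\hat\alpha\in[0,m_i]$ and two strategies* Yield *and* Resist*, as follows. If $i$ follows $M\in\mathcal C_i$ from any state, then $\hat\alpha=\alpha_M$. Moreover, for every $s$, in the first $s$ rounds after $\omega$:*

- Yield *earns $j$ at least $s\beta(M)-H$ and credits $i$ at most $s\alpha_M+H$;*
- Resist *credits $i$ at most $sd_M+H$.*

**Proof.** (a) Let $\omega$ be the homing word. Choose an automaton $M'\in\mathcal C_i$ and an initial state consistent with the response. If there are none, take $\hat\alpha=0$ and arbitrary strategies.

After $\omega$, the automata $M$ and $M'$ generate the same plays. By connectedness, every cycle average of one is the long-run average of a play of the other. Fact 1 then gives $P(M)=P(M')$.

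Put $\hat\alpha=\alpha(M')$. *Yield* walks to a simple cycle of $M'$ with payoffs $\alpha(M'),\beta(M')$ and stays there. Such a cycle exists because this point is a vertex of $P(M')$. *Resist* does the same with a cycle that pays $i$ the amount $d(M')$. The walk and an incomplete cycle take at most $2Q$ rounds.

(b) Let $\omega$ be empty and $\hat\alpha=m_i$. *Resist* repeats the minmax action, and *Yield* is the given strategy. Its average $x\in F$ over $s$ rounds has $x_j\ge v_j-R/s$.

If $x_j\ge v_j$, then $x_i\le m_i$. Otherwise put $\rho=(v_j-x_j)/(w_j-v_j)\le R/(gs)$. The point $(x+\rho w)/(1+\rho)\in F$ has $j$-coordinate $v_j$, so its $i$-coordinate is at most $m_i$. Hence $x_i\le m_i+\rho\le m_i+H/s$. □

*The constants.* Put
$$\eta=\min\Big\{\frac{\epsilon g}{20},\ \frac{m_1-w_1}2,\ \frac{m_2-w_2}2\Big\}>0,\qquad c_i=m_i-\eta .$$
Let $S_i$ be the part of the segment from $w$ to $p^i$ on which the $i$-coordinate is at most $c_i$. It is a compact subset of $U$. Choose $r\in(0,\eta]$ so that the closed $3r$-neighborhood of $S_1\cup S_2$ lies in $U$.

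Let $W_i$ and $B$ be the closed $r$-neighborhoods of $S_i$ and of $w$. These sets are convex, and $B\subseteq W_1\cap W_2$.

Let $\phi_i(s)$ be the $j$-coordinate of the point of $S_i$ whose $i$-coordinate is nearest to $s$. This function is $1/(2\eta)$-Lipschitz and is constant for $s\ge c_i$.

Put $\xi=r^2/8$. Choose $K$ so that every point of $F$ is within $\xi$ of the average payoff of some $K$ action pairs. Set
$$n=\lceil(3H+K+2)/\xi\rceil,\qquad\theta=\delta^{-n}-1 .$$

Let $\mu_j$ be the least $j$-coordinate in $W_1\cup W_2$. Some point of $U$ has $j$-coordinate $\mu_j-2r$. We take $C$ so large that $\theta\le\xi$, and that the folk theorem supplies a subgame perfect equilibrium $E^j$ paying $j$ exactly $\mu_j-2r$. This is possible because $n=O(Q+R)$, with a constant depending only on the game, $w$ and $\epsilon$.

Time is divided into blocks of $n$ rounds. For numbers $x_t\in[0,1]$, their *block average* is
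$$\bar x=\sum_{t<n}\delta^tx_t\Big/\sum_{t<n}\delta^t.$$
It differs from the ordinary average by at most $\theta$. We also have $n\gamma\le\theta$, and
$$z=(1-\delta^n)\bar x+\delta^nz'\iff z'=z+\theta(z-\bar x). \tag{3}$$

*The strategies.* Each block starts with a *promise* $z\in\mathbb R^2$. The first promise is $w$. The *plan* for the block has two parts:

1. A handshake. Each player repeats one fixed action for $Q$ rounds, and then plays a different fixed action once.
2. For the rest of the block, the players repeat a sequence of $K$ action pairs whose average is within $\xi$ of $z+r(z-w)$.

For $z\in W_1\cup W_2$ this target lies in $F$. If the plan is followed, the next promise is given by (3), with $\bar x$ the block average of the payoffs.

The first player ever to depart from a plan is called the *suspect*. If both first depart in the same round, play switches to $E^1$. Let $i$ be the suspect. If $j$ ever takes an action that has probability zero under her prescription, play switches to $E^j$ for good.

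In any block in which $i$ departs from the plan, $j$ completes the block as follows.

- If his first departure comes after the handshake, she plays her minmax action.
- Otherwise she plays $\omega$, obtains $\hat\alpha$, and computes
$$\ell=\min\{\hat\alpha+r,\ c_i-r\}.$$
She then plays *Yield* if $z_i\ge\ell$, and *Resist* if $z_i<\ell$.
- She abandons *Yield* as soon as, for some $s$, its first $s$ rounds have credited $i$ more than $s\hat\alpha+H$. She abandons *Resist* as soon as its first $s$ rounds have credited him more than $sv_i+H$. In either case she plays her minmax action until the block ends.

For such a block, let $\bar x_i$ be the block average of $i$'s credits, and $\bar x_j$ that of $j$'s realized payoffs. The next promise is
$$z_i'=\min\{c_i,\ z_i+\theta(z_i-\bar x_i)\},\qquad z_j'=\phi_i(z_i)+\theta\big(\phi_i(z_i)-\bar x_j\big). \tag{4}$$

After his departure, $i$ completes the block with a pure strategy found by backward induction. At every history it maximizes his expected payoff, given $j$'s rule and the continuation value $z_i'$. In the next block both players are again prescribed the plan.

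Thus a resisted trainer is repaid for his losses, with interest, through his promise. The learner yields once that promise covers his demand.

**Lemma 3.2** *While nobody has departed, the promise lies in $B$. While only $i$ has departed, it lies in $W_i$.*

**Proof.** Suppose the plan is followed. Then $\bar x=z+r(z-w)+\zeta$ with $\|\zeta\|\le3\xi\le r^2$. The three errors come from the choice of sequence, from the handshake and an incomplete repetition, and from discounting. Hence
$$z'=(1-\theta r)z+\theta r\,(w-\zeta/r).$$
This is a convex combination of $z$ and a point of $B$. So such a block preserves each of $B$, $W_1$ and $W_2$.

Now suppose $z\in W_i$ and $i$ departs. By (4) and the properties of $\phi_i$,
$$|z_j'-\phi_i(z_i')|\le\theta+\theta/(2\eta)\le r .$$
Also $z_i'\le c_i$. It therefore suffices to show that $z_i'\ge w_i-r$. If $z_i\ge w_i-r/2$, this follows from $\theta\le r/2$.

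Assume $w_i-r\le z_i<w_i-r/2$. We bound the credit per round in each part of the block.

- Complete repetitions of the planned sequence give at most $z_i-r^2/2+\xi=z_i-3\xi$.
- The minmax action gives at most $v_i\le z_i-2r$. So does *Resist*, up to a total excess of $H+1$.
- *Yield* gives at most $\hat\alpha$, up to a total excess of $H+1$. Since $z_i<w_i\le c_i-r$, it is played only if $\hat\alpha\le z_i-r$.

Each of these rates is at most $z_i-3\xi$, which is positive. The handshake, $\omega$, an interrupted repetition and the excess together add at most $3H+K+2\le n\xi$. Hence $\bar x_i\le z_i-2\xi+\theta\le z_i$, and so $z_i'\ge z_i$. □

**Lemma 3.3** *The strategies form a subgame perfect equilibrium with payoff $w$.*

**Proof.** From the start of a block the players are prescribed to follow the plans forever. The promises are bounded, so iterating (3) shows that the continuation payoff equals the promise. By the one-shot deviation principle, it suffices to check single deviations before play has switched to $E^1$ or $E^2$.

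Let $i$ be the suspect, or either player if there is none yet. Suppose the plan has been followed so far in the current block. Measured from the start of the block, conforming gives him $z_i$. His expected payoffs equal his expected credits, so by (3) and (4) departing gives him
$$E\big[(1-\delta^n)\bar x_i+\delta^nz_i'\big]\le z_i .$$
The earlier rounds of the block contribute equally to both totals, so he does not gain. After a departure, his play in the rest of the block is optimal by construction.

Now consider $j$, when $i$ is the suspect. By Lemma 3.2, conforming gives her a continuation payoff of at least $\delta^n\mu_j\ge\mu_j-\theta$. An action of probability zero gives at most $\gamma+\mu_j-2r$, which is smaller.

Finally, she randomizes only in blocks in which $i$ has departed. By (3) and (4), her total from the start of such a block is $\phi_i(z_i)$, whichever permitted actions she takes. So she is indifferent among them. □

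**Lemma 3.4** *Player $j$ $\epsilon$-learns every $M\in\mathcal C_i$ within $(t_M+\epsilon)/\gamma$ rounds, where*
$$t_M=\ln^+\frac{\alpha_M-d_M}{w_i-d_M}.$$

**Proof.** Let $i$ start following $M$ after a history consistent with $j$'s strategy. A new block begins within $n$ rounds. By Lemma 3.2, every promise has $z_i\ge w_i-r$.

The automaton cannot perform the handshake. After $Q$ rounds of constant input it is in a state already visited during those rounds. If its action was constant during them, it repeats that action.

So in every block $j$ obtains $\hat\alpha=\alpha_M$, and the threshold $\ell$ is always the same. By Lemma 3.1 and $d_M\le v_i$, she never abandons *Yield* or *Resist*. The same lemma and the choice of $n$ give
$$\text{resisting block: }\ \bar x_i\le d_M+2\xi,$$
$$\text{yielding block: }\ \bar x_i\le\alpha_M+2\xi,\qquad\bar x_j\ge\beta(M)-2\xi .$$

While $z_i<\ell$ she resists. The cap $c_i$ in (4) is then inactive, because $\ell+\theta\le c_i$. Therefore
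$$z_i'-d_M-2\xi\ \ge\ \delta^{-n}(z_i-d_M-2\xi).$$
Since $\ln(1/\delta)\ge\gamma$ and $2\xi\le r$, the promise $z_i$ reaches $\ell$ within a total of
$$2n+\frac1\gamma\ln^+\frac{\alpha_M-d_M+r}{w_i-d_M-2r}\ \le\ \frac{2\theta+t_M+5r/g}{\gamma}\ \le\ \frac{t_M+\epsilon}{\gamma}$$
rounds. Here we used $w_i-d_M\ge g\ge20r$.

We show that she rarely resists from then on. If $\ell=\alpha_M+r$, a yielding block has $\bar x_i\le\ell\le z_i$. So $z_i'\ge\ell$, and she yields forever.

Otherwise $\ell=c_i-r\ge m_i-2\eta$. As $\alpha_M\le m_i$, a yielding block gives
$$z_i'\ge\min\{c_i,\ z_i-3\eta\theta\}.$$
A resisting block that follows it thus starts with $z_i\ge\ell-3\eta\theta$. It raises $z_i$ by at least $\theta(g-2\eta)$, to at least $\ell+\theta(g-5\eta)$. Since $c_i\ge\ell+\theta$, it is followed by at least
$$\frac{g-5\eta}{3\eta}\ge\frac g{4\eta}$$
yielding blocks.

Seen from the start of any block in this phase, the first resisting block has discounted weight at most $\theta$. Each later one weighs at most $4\eta/g$ times the run of yielding blocks before it. Starting inside a block loses at most another $\theta$. Hence in every round of this phase
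$$\Pi_j^t\ge\beta(M)-2\xi-2\theta-4\eta/g\ge\beta(M)-\epsilon. \qquad\square$$

Lemmas 3.3 and 3.4 complete the proof of Theorem 3. □

### 4.3 The Folk Theorem and the Fastest Learners

**Def. 7** *A payoff $w$ is* attainable with deadlines $\tau_1,\tau_2\ge0$ *if the following holds for every $Q$, every $\epsilon>0$, and all $\delta$ close enough to 1. There is a subgame perfect equilibrium with payoff within $\epsilon$ of $w$, in which each $j$ $\epsilon$-learns every automaton with at most $Q$ states within $(\tau_j+\epsilon)/(1-\delta)$ rounds.*

**Theorem 4** *A payoff $w$ is attainable with deadlines $\tau_1,\tau_2$ if and only if*
$$w\in F,\qquad w_1\ge V_1(\tau_2),\qquad w_2\ge V_2(\tau_1).$$
*These conditions remain necessary if we ask only for Nash equilibria, for expected learning times from the start of the game, and for a sequence of discount factors tending to 1.*

**Proof.** Nash equilibrium payoffs lie in $F$ and give $i$ at least $v_i$. So do their limits. For a fixed $M$, Theorem 2 gives
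$$w_i+\epsilon\ge d(M)+\delta^{(\tau_j+\epsilon)/\gamma}\big(\alpha(M)-d(M)\big)-\lambda\epsilon-(2+\lambda)Q\gamma .$$
Let $\delta\to1$, then $\epsilon\to0$, and take the supremum over $M$. This proves necessity.

Conversely, let $w$ satisfy the conditions, and fix $Q$ and $\epsilon\in(0,1)$. Up to renaming states there are finitely many automata with at most $Q$ states. By Fact 2 they have a homing word.

Move $w$ slightly toward a point of $U$, obtaining $w'\in U$. If $\alpha(M)>d(M)$, then
$$w_i-d(M)\ge e^{-\tau_j}\big(\alpha(M)-d(M)\big)>0.$$
So if $w'$ is close enough to $w$, all these automata satisfy
$$\ln^+\frac{\alpha(M)-d(M)}{w_i'-d(M)}\le\tau_j+\frac\epsilon2 .$$
If $\alpha(M)=d(M)$, the left side is zero. Now apply Theorem 3(a) to $w'$ and $\epsilon/2$. □

Say that a game has *harmless punishments* if each $i$ has a pure action $a$ with $u_i(a,b)\ge v_i$ and $u_j(a,b)\le v_j$ for all $b$. Defection in the Prisoner's Dilemma is such an action.

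Take $v=(v_1,v_2)$ as the disagreement point. The *Nash solution* maximizes $(w_1-v_1)(w_2-v_2)$ over feasible $w\ge v$ [Nash, 1950]. The *Kalai–Smorodinsky solution* is the highest feasible point $v+\kappa(m-v)$ on the segment from $v$ to $m=(m_1,m_2)$ [Kalai and Smorodinsky, 1975].

**Theorem 5** *In a game with harmless punishments:*

1. *The least value of $\tau_1+\tau_2$ at which some payoff is attainable is achieved at the Nash solution and at no other payoff.*
2. *With a common deadline $\tau$, some payoff is attainable if and only if $\tau\ge\ln(1/\kappa)$. At equality, only the Kalai–Smorodinsky solution is attainable.*

*In every game with $U\ne\emptyset$, some payoff is attainable with the common deadline $\ln2$. No smaller constant works for all such games.*

**Proof.** With harmless punishments, $v_j^p=v_j$ and $D_i(\beta)=v_i$ for all $\beta\ge v_j$. Theorem 1 applies because $U\neq\emptyset$, and gives
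$$V_i(\tau)=v_i+e^{-\tau}(m_i-v_i). \tag{5}$$
By Theorem 4, a feasible $w$ is attainable exactly when $w>v$ and
$$\tau_j\ge\ln\frac{m_i-v_i}{w_i-v_i}\qquad(i=1,2).$$
The right sides are nonnegative. Minimizing their sum is the same as maximizing the Nash product. This proves 1.

For 2, rescale so that $v=(0,0)$ and $m=(1,1)$. Let $k$ be the maximum of $\min(w_1,w_2)$ over $F$. Some payoff is attainable exactly when $e^{-\tau}\le k$.

We claim that $(k,k)$ is the only maximizer. Suppose a maximizer has $w_1>k$. Then $k<1$, and moving slightly toward $p^2$ makes both coordinates exceed $k$, a contradiction. The case $w_2>k$ is symmetric. So the claim holds, and $k=\kappa$.

In a general game, (2) shows that (5) holds with "$\le$". The midpoint of $p^1$ and $p^2$ gives each $i$ at least $(v_i+m_i)/2\ge V_i(\ln2)$, so it is attainable.

For sharpness, replace the payoffs 5 and 3 in the Prisoner's Dilemma of Figure 1 by 4 and 2. Then $v=(1,1)$, $m=(3,3)$ and $\kappa=1/2$. □

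The deadline $\ln2$ corresponds to the half-life of discounting, the time $T$ at which $\delta^T=1/2$.

We return to the games of Figure 1. In the Prisoner's Dilemma, $v_i=1$ and $m_i=13/3$, so
$$V_i(\tau)=1+\tfrac{10}3e^{-\tau}.$$
As $\tau$ decreases, the attainable region shrinks. It is the single point $(3,3)$ at $\tau=\ln(5/3)$, and is empty below that.

In the Battle of the Sexes, punishment is costly. Here $v_i=2/3$, $v_i^p=1$ and $D_i=0$, so Theorem 1 gives
$$V_i(\tau)=\max\{\tfrac23,\ 2e^{-\tau}\}.$$
The least common deadline is $\ln(4/3)$, and it forces the even split $(3/2,3/2)$.

## 5 Conclusions and Future Work

Two patient players can both learn automata without either of them gaining from training the other. The necessary delay is given by (1). To leading order it depends on what an automaton demands and what it risks, and not on its number of states. The difficulty of inference determines how patient the players must be for our construction to apply.

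The deadlines in our model are requirements on the strategies, and do not enter the players' payoffs. On the equilibrium path the players keep showing each other that they are not small automata. They run their learning procedures only when this demonstration fails. We have not treated players who assign positive prior probability to facing an automaton.

The learner also needs to know her opponent's payoffs and discount factor in order to keep his account. It would be interesting to find the least learning time when these are private. Other open cases are probabilistic automata, imperfectly observed actions, and games with more than two players.
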